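\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}

\def\Liminf{\mathop{\underline{\lim}}\limits}
\def\Limsup{\mathop{\overline{\lim}}\limits}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Mb{\mathbf{M}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\FF{\mathcal{F}}
\def\LL{\mathcal{L}}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{On Approximations of a Backward Stochastic Differential Equation That Satisfy the Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forward equation of a Markovian BSDE has small noise, and its trend
contains an unknown parameter. The known efficient approximations substitute
an estimator into the solution, and they do not satisfy the backward
equation. We reverse the order: the trend is estimated first, and the BSDE is
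then solved exactly. We find the local asymptotic minimax risk of such
procedures. It is the usual information bound plus an explicit term. For
consistent estimators of the trend, this term is zero for one equation and, as
a rule, positive for two. If one consistent estimator must give the optimal
rates for all terminal conditions and horizons, then nothing is gained by
updating it after the learning interval. Nevertheless, there is a single
estimator of the trend which is efficient for all smooth BSDEs at once. Its
error is necessarily unbounded as the noise vanishes.
\end{abstract}

\section{Introduction}

Suppose that we observe the solution of the {\it forward} equation
\begin{equation}
\label{fw}
\dd X_t=S(\vt,t,X_t)\,\dd t+\eps\sigma(t,X_t)\,\dd W_t,\qquad X_0=x_0,\quad 0\le t\le T,
\end{equation}
where $\vt$ is unknown and $\eps\to0$. We wish to know the solution of the
{\it backward} equation (BSDE)
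\begin{equation}
\label{bw}
\dd Y_t=-f(t,X_t,Y_t,Z_t)\,\dd t+Z_t\,\dd W_t,\qquad Y_T=\Phi(X_T).
\end{equation}
We let $Y_t,Z_t\in\RR^n$, so that several equations can be treated together.
By the results of Pardoux and Peng \cite{PP90}, \cite{PP92} (see also
\cite{EPQ}), $Y_t=u(t,X_t,\vt)$ and $Z_t=\eps\sigma(t,X_t)u_x(t,X_t,\vt)$, where
\begin{equation}
\label{pde}
u_t+S(\vt,t,x)u_x+\frac{\eps^2\sigma^2}{2}u_{xx}=-f(t,x,u,\eps\sigma u_x),\qquad u(T,x,\vt)=\Phi(x).
\end{equation}

Kutoyants and Zhou \cite{KZ} reserve a learning interval $[0,\delta]$,
construct a one-step MLE $\tilde\vt_t$, $\delta\le t\le T$, and prove the
asymptotic efficiency of
\begin{equation}
\label{plug}
\hat Y_t=u(t,X_t,\tilde\vt_t),\qquad \hat Z_t=\eps\sigma(t,X_t)u_x(t,X_t,\tilde\vt_t).
\end{equation}
The errors are of order $\eps$ and $\eps^2$ respectively. This method was
carried over to large samples, to unknown volatility and to a hidden forward
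equation in \cite{K14}, \cite{GK}, \cite{CK}. Both \cite{KZ} and \cite{CK} point
out that the resulting pair does not solve the backward equation. The defect is
not small: the updating of $\tilde\vt_t$ adds to $\dd\hat Y_t$ a martingale term
of the same order as $\hat Z_t\,\dd W_t$.

We ask {\it how accurate an approximation can be if it has to satisfy the
equation}. The process $W$ is not observed, so we replace it by the residuals
of an adapted estimator $\bar S_t$ of the trend. A {\it fitted solution} is a
triple $(\bar S,\bar Y,\bar Z)$, adapted to the observations, such that on
$[\delta,T]$
\begin{equation}
\label{fit}
\begin{gathered}
\dd\bar Y_t=-f(t,X_t,\bar Y_t,\bar Z_t)\,\dd t+\bar Z_t\,\dd\bar W_t,\qquad \bar Y_T=\Phi(X_T),\\
\dd\bar W_t=\frac{\dd X_t-\bar S_t\,\dd t}{\eps\sigma(t,X_t)}.
\end{gathered}
\end{equation}
The solutions corresponding to one bounded $\bar S$ have the properties for
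which BSDEs are used, such as consistency in time and, for $n=1$, the
comparison theorem. In financial language, they are the prices and hedges of a
single model, while \eqref{plug} changes the model at every instant.

The obvious choice of $\bar S$ fails. Let $X_t=\vt t+\eps W_t$, $f=0$,
$\Phi(x)=x$, and take the MLE $\bar S_t=X_t/t$. Then $\bar Y_t=TX_t/t$ is
efficient, but $\bar Z_t=\eps T/t$, whereas $Z_t=\eps$.

Our answer has three parts.
\begin{itemize}
\item There is one trend $\bar S$, independent of $f$ and $\Phi$, whose fitted
solutions are asymptotically equivalent to \eqref{plug} (Theorem \ref{T1}). It
oscillates around the true trend with an amplitude that tends to infinity,
as slowly as we like.
\item If the error of $\bar S$ is bounded, or tends to zero, or is included in
the loss, then the minimax risk contains an additional term. We compute this
term and attain the bound (Theorems \ref{T2} and \ref{T3}). In particular, the
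unbounded amplitude in Theorem \ref{T1} cannot be avoided.
\item If one consistent $\bar S$ gives $Z$ at the rate $\eps^2$ for all terminal
conditions and horizons, then the sharp bound for $Y_t$ involves the Fisher
information of $[0,\delta]$ in place of that of $[0,t]$ (Theorem \ref{T4}).
\end{itemize}

The conflict between recalibration and consistency in time is familiar in
finance; see Harms et al.\ \cite{HSTW} and B\'en\'ezet et al.\ \cite{BCE}. We do
not know of earlier minimax bounds for it. Three of our tools have
predecessors. Matching a given value by a time-dependent correction of the
trend is the Hull--White device used in \cite{HSTW}. The rapid oscillations are
the chattering controls of relaxed control theory \cite{Wa}. Finally, our limit
problem is a linear-quadratic tracking problem with a terminal constraint. Its
scalar case with constant coefficients was solved by Bank, Soner and Vo\ss\
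\cite[Theorem 3.2]{BSV}.

\section{Main result}

The parameter $\vt$ belongs to a bounded open interval $\Theta$. We write
$(\FF_t)$ for the completed filtration of $X$ and $x_t(\vt)$ for the solution of
\eqref{fw} with $\eps=0$. A dot denotes a derivative in $\vt$, and a prime the
derivative of a function of time. We fix $\delta\in(0,T)$ and assume the
following conditions throughout.

\medskip\noindent
{\bf R1.} {\it The functions $S$ (defined for all real $\vt$), $\sigma>0$ and
$1/\sigma$ are bounded, together with their derivatives of all orders. All
derivatives of positive order of $f$ and $\Phi$ exist and are bounded.}

\medskip\noindent
{\bf R2.} {\it For some $c_0>0$ and all $\theta,\vt\in\bar\Theta$ we have
$\|x(\theta)-x(\vt)\|_{L^2[0,\delta]}\ge c_0|\theta-\vt|$.}

\medskip
Under R1 the derivatives of $u$ of positive order in $(x,\vt,\eps)$ are
continuous and bounded for $0\le\eps\le1$. This remains true when the trend
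depends smoothly on a further parameter from a compact set. To see it, one
regards the parameters as constant coordinates of $X$ and differentiates
\eqref{fw}--\eqref{bw} in the initial point. This is done in \cite{PP92},
without ellipticity, for the first two orders, and the argument iterates.
(Alternatively, as in \cite{KZ}, the regularity of $u$ may be counted among the
assumptions.) By \eqref{pde}, the time derivatives of these derivatives are
also continuous and bounded, and $|u|+|u_t|\le C(1+|x|)$.

Let $u^0$ be the function $u$ for $\eps=0$. At the point $(t,x_t(\vt),\vt)$ put
\begin{gather*}
a_t=\dot u^0,\qquad z_t=\sigma u^0_x,\qquad c_t=\sigma\dot u^0_x,\qquad
\beta_t=f_y(t,x_t,u^0,0),\\
b_t=\frac{\dot S}{\sigma},\qquad \II_t=\int_0^tb_s^2\,\dd s,\qquad
\xi_t=\II_t^{-1}\int_0^tb_s\,\dd W_s .
\end{gather*}
Here $a_t,z_t,c_t\in\RR^n$ and $\beta_t$ is an $n\times n$ matrix. By R2,
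$\II_\delta$ is bounded away from zero on $\bar\Theta$. Differentiation of
\eqref{pde} in $\vt$ gives $a'=-\beta a-bz$ and $a_T=0$. Hence, for a function
$p$ with values in $\RR^n$,
\begin{equation}
\label{pa}
\la p,a\ra'=\la\LL p,a\ra-\la p,z\ra b,\qquad\mbox{where}\quad \LL p=p'-\beta^\top p .
\end{equation}

For a random process, $O(\eps^k)$ means that its supremum in $t$ is of order
$\eps^k$ in every $L^r(\Pb_\vt)$, $r<\infty$, uniformly on compact subsets of
$\Theta$. The symbol $o(\eps^k)$ is understood in the same way, and $o_P(1)$
means convergence to zero in probability.

We use the one-step MLE of \cite{KZ}, projected onto $\bar\Theta$. Let $\vt^*$
minimize $\|X-x(\theta)\|_{L^2[0,\delta]}$ over $\bar\Theta$, and put
\begin{gather*}
\tilde\vt_t={\rm pr}_{\bar\Theta}\left(\vt^*+\frac{\Delta_t(\vt^*)}{\II_t(\vt^*)}\right),\\
\Delta_t(\theta)=\int_0^t\frac{\dot S(\theta,s,X_s)}{\sigma(s,X_s)^2}\,[\dd X_s-S(\theta,s,X_s)\,\dd s],
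\end{gather*}
with the version of $\Delta_t(\theta)$ that is smooth in $\theta$. We need the
expansion of \cite{KZ} in the uniform form
\begin{equation}
\label{mle}
\tilde\vt_t=\vt+\eps\xi_t+O(\eps^2).
\end{equation}
Indeed, $X-x(\vt)=O(\eps)$, and so $\vt^*-\vt=O(\eps)$ by R2. By the Burkholder
and Sobolev inequalities, the integral
$\int_0^t\ddot S(\theta,s,X_s)\sigma^{-1}\dd W_s$ is $O(1)$ even after taking
the supremum over $\theta\in\bar\Theta$. Taylor's formula therefore gives
$\Delta_t(\vt^*)=\eps\II_t\xi_t-(\vt^*-\vt)\II_t+O(\eps^2)$. The projection acts
with a probability smaller than any power of $\eps$, and \eqref{mle} follows.
Because of the projection, $\tilde\vt_t$ is a Lipschitz function of
$(t,\Delta_t(\vt^*))$ with a nonrandom constant.

In the definition \eqref{fit} we require only that the processes be
progressively measurable and that
$\int_\delta^T(\bar S_t^2+|\bar Z_t|^2)\,\dd t<\infty$ a.s. Their errors are
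$$
\eta_t=\frac{\bar Y_t-Y_t}{\eps},\qquad \zeta_t=\frac{\bar Z_t-Z_t}{\eps^2},\qquad
\mu_t=\frac{\bar S_t-S(\vt,t,X_t)}{\sigma(t,X_t)} .
$$
Since $\dd\bar W=\dd W-\eps^{-1}\mu\,\dd t$, subtracting \eqref{bw} from
\eqref{fit} gives
\begin{equation}
\label{err}
\dd\eta_t=-\left[\beta^\eps_t\eta_t+\eps\gamma^\eps_t\zeta_t+\eps^{-1}\mu_tz^\eps_t+\mu_t\zeta_t\right]\dd t
+\eps\zeta_t\,\dd W_t,\qquad\eta_T=0 .
\end{equation}
Here $z^\eps=Z/\eps$, and the bounded matrices $\beta^\eps,\gamma^\eps$ are the
averages of $f_y,f_z$ over the segment from $(Y,Z)$ to $(\bar Y,\bar Z)$.

If $\bar S$ is bounded (the bound may depend on $\eps$), then \eqref{fit} is a
BSDE with a Lipschitz driver under each $\Pb_\vt$. It has a unique square
integrable solution, which has moments of all orders \cite{PP90}, \cite{EPQ}.
The likelihood ratios also have all moments, so this solution does not depend
on $\vt$. We call it the solution {\it generated} by $\bar S$.

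Introduce the square wave $\chi_t=(-1)^{\lfloor t/\ell\rfloor}$ with
$\ell=\eps^{10}$. Since $\chi_{t+\ell}=-\chi_t$, for any continuous $H$ we have
\begin{equation}
\label{osc}
\sup_{s\le t\le T}\left|\int_s^t\chi_vH_v\,\dd v\right|
\le\int_s^{(T-\ell)\vee s}|H_{v+\ell}-H_v|\,\dd v+\ell\sup_{s\le v\le T}|H_v| .
\end{equation}

We can now give the first construction. Take any $m=m_\eps\to\infty$ with
$1\le m\le\eps^{-1/2}$, let $\psi(y)=\max(-1,\min(y,1))$, and define
\begin{equation}
\label{univ}
\begin{gathered}
\bar S_t=S(\theta_t,t,X_t)+m\chi_t\sigma(t,X_t),\\
\dd\theta_t=\rho_t\chi_t\,\dd\bar W_t,\quad\theta_\delta=\tilde\vt_\delta,\qquad
\rho_t=\frac{\eps^2}{\sqrt m}\,\psi\Big(\frac{\theta_t-\tilde\vt_t}{\eps}\Big).
\end{gathered}
\end{equation}
This is an equation for $\theta$ with Lipschitz coefficients, driven by the
observations. In the fitted model $\bar W$ is a Wiener process, so the model
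expects $\theta_t$ to stay almost constant. In reality $\bar W$ has a large
oscillating drift, and this drift carries $\theta_t$ to $\tilde\vt_t$.

\begin{theorem}
\label{T1}
The trend \eqref{univ} satisfies $\mu_t=m\chi_t+O(\eps)$. For all $n$, $f$ and
$\Phi$ as in R1, the solution generated by it satisfies
$$
\Ex_\vt\sup_{\delta\le t\le T}|\bar Y_t-\hat Y_t|^2=o(\eps^2),\qquad
\Ex_\vt\int_\delta^T|\bar Z_t-\hat Z_t|^2\,\dd t=o(\eps^4),
$$
uniformly on compact subsets of $\Theta$. The same trend serves every horizon
in $(\delta,T]$.
\end{theorem}
{\bf Proof.} Put $y_t=(\theta_t-\tilde\vt_t)/\eps$. The difference $\mu-m\chi$
is bounded, so \eqref{univ} and \eqref{mle} give
$$
y_t=-\sqrt m\int_\delta^t\psi(y_s)\,\dd s+g_t,\qquad g_t=\xi_\delta-\xi_t+o(1),\qquad y_\delta=0 .
$$
Fix $\nu\in(0,1)$. If $|y_t|>\nu$, let $s$ be the last time before $t$ at which
$|y_s|=\nu$. On $[s,t]$ the sign of $y$ is constant and $|\psi(y)|\ge\nu$. Hence
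$$
\sup_t|y_t|\le\nu+\sup_{s\le t}\left(|g_t-g_s|-\nu\sqrt m\,(t-s)\right).
$$
The last supremum is $o(1)$ by the H\"older continuity of $\xi$. Thus
$\theta-\tilde\vt=o(\eps)$, which proves the assertion about $\mu$. It also shows
that the processes
$$
U_t=u(t,X_t,\theta_t),\qquad V_t=(\eps\sigma u_x+\rho_t\chi_t\dot u)(t,X_t,\theta_t)
$$
satisfy $U-\hat Y=o(\eps)$ and $V-\hat Z=o(\eps^2)$.

It remains to compare $(U,V)$ with $(\bar Y,\bar Z)$. By It\^o's formula,
\eqref{pde} and Taylor's formula for $f$ in its last argument,
\begin{gather*}
\dd U_t=\left[-f(t,X_t,U_t,V_t)+\chi_tH_t+r_t\right]\dd t+V_t\,\dd\bar W_t,\\
H_t=m\sigma u_x+\rho_t\left[\eps\sigma\dot u_x+f_z(t,X_t,u,\eps\sigma u_x)\,\dot u\right],\qquad
|r_t|\le C\rho_t^2\le C\eps^4/m .
\end{gather*}
Let $\Qb$ be the Girsanov measure under which $\bar W$ is a Wiener process on
$[\delta,T]$. Under $\Qb$ and under $\Pb_\vt$, the increments of $X$, $\theta$
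and $\tilde\vt$ over an interval of length $\ell$ have conditional $L^2$ norms at
most $C\sqrt\ell$. The process $H$ is a function of $(t,X,\theta,\tilde\vt)$. It
is bounded by $Cm$, and it is Lipschitz with constant $C(m+|x|)$ in $t$ and $Cm$
in the other variables. Put $A_t=\int_\delta^t\chi_sH_s\,\dd s$. Then \eqref{osc}
gives, under either measure,
\begin{equation}
\label{A}
\Ex\Big(\sup_{s\ge t}|A_s-A_t|^2\,\Big|\,\FF_t\Big)^{1/2}
\le C(m+|X_t|)\,\eps^5\le C(1+|X_t|)\,\frac{\eps^4}{m}.
\end{equation}

The process $D=\bar Y-U+A$ satisfies $D_T=A_T$ and
$$
\dd D_s=-\left[f(s,X_s,\bar Y_s,\bar Z_s)-f(s,X_s,U_s,V_s)+r_s\right]\dd s+(\bar Z_s-V_s)\,\dd\bar W_s .
$$
For fixed $t$, the drift on $[t,T]$ is at most
$$
C\left(|D_s-A_t|+|\bar Z_s-V_s|+|A_s-A_t|+\eps^4/m\right).
$$
Apply It\^o's formula to $|D_s-A_t|^2$, take $\Ex_\Qb(\cdot\,|\FF_t)$, and use
Gronwall's lemma and \eqref{A}. This yields
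$$
|\bar Y_t-U_t|\le C(1+|X_t|)\,\eps^4/m,\qquad\delta\le t\le T .
$$
The inequality holds almost surely, so it holds under $\Pb_\vt$ too, and
$\Ex_\vt\sup_t|D_t|^2\le C\eps^8/m^2$. Under $\Pb_\vt$ the drift of $D$ has the
additional term $-\eps^{-1}\mu(\bar Z-V)$, where $|\mu|\le Cm$. It\^o's formula
for $|D|^2$ now gives
$$
\Ex_\vt\int_\delta^T|\bar Z_t-V_t|^2\,\dd t\le C\Big(1+\frac{m^2}{\eps^2}\Big)\frac{\eps^8}{m^2}\le C\eps^6 .
$$
Theorem \ref{T1} is proved.

\bigskip

The trend \eqref{univ} is a very poor estimator of $S$, and we now ask what is
possible with better ones. From here on $m\ge0$ is a constant. A family of
fitted solutions belongs to the class $\mathcal A_m$ if
$$
\int_\delta^T(|\mu_t|-m)_+^2\,\dd t\longrightarrow0\quad\mbox{in $\Pb_\vt$-probability for every }\vt\in\Theta .
$$
Thus $\mathcal A_0$ corresponds to consistent estimators of the trend. For
$\kappa\ge0$ define the risk
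$$
R_\eps(\vt)=\Ex_\vt\int_\delta^T\left(|\eta_t|^2+|\zeta_t|^2+\kappa\,\eps^{-2}\mu_t^2\right)\dd t .
$$
When $\kappa>0$, a bounded risk implies consistency, so we always take
$\kappa m=0$. By \eqref{mle}, the risk of the triple
$(S(\tilde\vt_t,t,X_t),\hat Y_t,\hat Z_t)$, which need not satisfy \eqref{fit},
tends to
$$
R^0(\vt)=\int_\delta^T\frac{|a_t|^2+|c_t|^2+\kappa b_t^2}{\II_t}\,\dd t .
$$
For $\kappa=0$ this is the time integral of the lower bounds of \cite{KZ}.

For $p$ in the Sobolev space $H^1([s,T],\RR^n)$ put
$$
N_s(p)=\int_s^T\left(|\LL p_t|^2+\kappa^{-1}\la p_t,z_t\ra^2+m^2|p_t|^2\right)\dd t .
$$
If $\kappa=0$, the middle term is omitted when $\la p,z\ra\equiv0$, and
$N_s(p)=\infty$ otherwise. Define
\begin{equation}
\label{Pi}
\Pi_s=\sup_p\left\{2\la p_s,a_s\ra-N_s(p)\right\},\qquad
R^*(\vt)=R^0(\vt)+\int_\delta^T\Pi_s\,\frac{b_s^2}{\II_s^2}\,\dd s .
\end{equation}
For $\kappa>0$ we have $\Pi_s>0$ exactly when $a_s\ne0$. For $\kappa=0$ and
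nonvanishing $z$, we have $\Pi_s>0$ exactly when $a_s$ is not proportional to
$z_s$.

\begin{theorem}
\label{T2}
Let $\vt_0\in\Theta$. If $\kappa=0$, suppose that $z_t(\vt_0)\ne0$ on
$[\delta,T]$. Then for every family of fitted solutions in $\mathcal A_m$
$$
\lim_{\nu\to0}\Liminf_{\eps\to0}\sup_{|\vt-\vt_0|\le\nu}R_\eps(\vt)\ge R^*(\vt_0).
$$
\end{theorem}
{\bf Proof.} Fix $\nu$ and a sequence $\eps\to0$ along which the supremum tends
to a finite limit $R$. We must show that $R\ge R^*(\vt_0)$. Under $\Pb_{\vt_0}$
the processes $X$ and $W$ generate the same filtration. We can therefore
realize the errors $\eta^\eps,\zeta^\eps,\mu^\eps$, taken at $\vt_0$, as adapted
processes on one Wiener space.

Let $m\pi^\eps$ be the truncation of $\mu^\eps$ at $\pm m$, with $\pi^\eps=0$ if
$m=0$. Then $|\pi^\eps|\le1$ and $\int(\mu^\eps-m\pi^\eps)^2\dd t=o_P(1)$. Put
$\lambda^\eps=\mu^\eps/\eps$ if $\kappa>0$, and $\lambda^\eps=0$ if $\kappa=0$.
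Along a subsequence,
$$
(\eta^\eps,\ \zeta^\eps,\ \lambda^\eps,\ \pi^\eps\zeta^\eps)\longrightarrow(\eta,\ \zeta,\ \lambda,\ w)
\quad\mbox{weakly in }L^2(\dd t\otimes\Pb),
$$
and the limits are progressively measurable.

{\it Step 1. What remains of the equation in the limit.} We have
$\beta^\eps\to\beta$ in measure. The process
$z^\eps_t=(\sigma u_x)(t,X_t,\vt_0)$ is bounded and tends to $z_t$. Its drift is
bounded and tends to $z'_t$, and its diffusion coefficient is at most $C\eps$.

Call a $C^1$ function $p$ on $[\delta,T]$ a {\it test function} if
$N_\delta(p)<\infty$. Put $p^\eps=p$ if $\kappa>0$. If $\kappa=0$, put
$$
p^\eps_t=|z_t|^{-2}\left(\la z_t,z^\eps_t\ra\,p_t-\la p_t,z^\eps_t\ra\,z_t\right).
$$
In the second case $\la p^\eps,z^\eps\ra=0$ exactly, which removes the large term
in \eqref{err}. In both cases $p^\eps$ and its drift are bounded and tend to $p$
and $p'$, and its diffusion coefficient is at most $C\eps$. It\^o's formula for
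$\la p^\eps,\eta^\eps\ra$ gives
\begin{align*}
F^\eps_p&:=\int_\delta^T\left[\la\LL p,\eta^\eps\ra-\la p,z\ra\lambda^\eps-m\la p,\pi^\eps\zeta^\eps\ra\right]\dd t\\
&\phantom{:}=-\la p^\eps_\delta,\eta^\eps_\delta\ra+o_P(1).
\end{align*}
We use the following fact.

\medskip\noindent
(M) {\it If $F^\eps\to F$ weakly in $L^2(\Pb)$ and $F^\eps=G^\eps+o_P(1)$ with
$\FF_\delta$-measurable $G^\eps$, then $F$ is $\FF_\delta$-measurable.}

\medskip\noindent
To check it, take a bounded $\varphi$ with $\Ex(\varphi|\FF_\delta)=0$, and write
$[\,\cdot\,]_k$ for truncation at $\pm k$. Then
$\Ex\,\varphi[F^\eps]_k=\Ex\,\varphi[G^\eps]_k+o(1)=o(1)$, while
$\Ex|F^\eps-[F^\eps]_k|\le C/k$. Hence $\Ex\,\varphi F=0$, and (M) follows.

We conclude that for every test function
\begin{equation}
\label{Fp}
F_p=\int_\delta^T\left[\la\LL p,\eta\ra-\la p,z\ra\lambda-m\la p,w\ra\right]\dd t
\quad\mbox{is $\FF_\delta$-measurable.}
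\end{equation}

Next let $m>0$, and take a scalar $g\in C^1$ with $g_\delta=0$. It\^o's formula for
$\eps g\,|z|^{-2}\la z,\eta^\eps\ra$ and \eqref{err} show that
$\int g\mu^\eps\dd t=o_P(1)$, and so $\int g\pi^\eps\dd t=o_P(1)$. As $\pi^\eps$ is
bounded, it follows that
\begin{equation}
\label{pi0}
\Ex\int_\delta^T\pi^\eps_t\varphi_t\,\dd t\longrightarrow0\qquad\mbox{for every }\varphi\in L^1(\dd t\otimes\Pb).
\end{equation}

{\it Step 2. The risks at nearby points.} Fix $h\in\RR$. The likelihood ratio
$L^\eps_h=\dd\Pb_{\vt_0+\eps h}/\dd\Pb_{\vt_0}$ tends in probability to
$$
L_h=\exp\left\{h\int_0^Tb_t\,\dd W_t-\frac{h^2}{2}\,\II_T\right\}.
$$
Up to terms which tend to zero in $L^2(\dd t\otimes\Pb)$, the three normalized
errors at $\vt_0+\eps h$ are $\eta^\eps-ha$, $\zeta^\eps-hc$ and
$\mu^\eps/\eps-hb$. Denote the exact error of $\bar Z$ by $y^\eps$, and put
$y=\zeta-hc$. Then $y^\eps\to y$ weakly and, by \eqref{pi0},
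$\pi^\eps y^\eps\to w$ weakly. Moreover,
$$
|y^\eps|^2\ge2\la y^\eps,y+\pi^\eps w\ra-|y|^2-2\pi^\eps\la y,w\ra-|w|^2 .
$$
Multiply by $L^\eps_h\wedge k$ and integrate. The right-hand side tends to
$\Ex\,(L_h\wedge k)\int(|y|^2+|w|^2)\,\dd t$. The other two errors are treated in
the same way, with $0$ in place of $w$. Letting $k\to\infty$, we obtain
\begin{equation}
\label{rh}
R\ge\Ex\,L_h\int_\delta^T\left[|\eta-ha|^2+|\zeta-hc|^2+\kappa(\lambda-hb)^2+|w|^2\right]\dd t .
\end{equation}

{\it Step 3. The Bayes bound.} Give $h$ the law $\mathcal N(0,J^{-1})$, and let
$\Mb$ be the corresponding mixture of the measures $L_h\Pb$. It is equivalent to
$\Pb$. Given $\FF_t$, the variable $h$ is normal with variance $(\II_t+J)^{-1}$
and mean $\hat h_t=(\II_t+J)^{-1}\int_0^tb_s\,\dd W_s$. The innovation
$B_t=W_t-\int_0^tb_s\hat h_s\,\dd s$ is a Wiener process under $\Mb$, and
$$
\dd\hat h_t=\varrho_t\,\dd B_t,\qquad\varrho_t=\frac{b_t}{\II_t+J}.
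$$
In particular, $B$ generates $(\FF_t)$. Introduce the vectors
$$
\Xi=\left(\eta-\hat ha,\ \sqrt\kappa\,(\lambda-\hat hb),\ w\right),\qquad
q=\left(\LL p,\ -\kappa^{-1/2}\la p,z\ra,\ -mp\right),
$$
omitting the middle components if $\kappa=0$. Averaging \eqref{rh} over $h$ gives
\begin{equation}
\label{bayes}
R\ge\int_\delta^T\frac{|a_t|^2+|c_t|^2+\kappa b_t^2}{\II_t+J}\,\dd t+\Ex_\Mb\int_\delta^T|\Xi_t|^2\,\dd t .
\end{equation}
By the martingale representation theorem,
$$
\Xi_t=\Ex_\Mb(\Xi_t|\FF_\delta)+\int_\delta^tk(s,t)\,\dd B_s
$$
with a jointly measurable, square integrable kernel $k$. By \eqref{pa} and
integration by parts,
$$
F_p=\int_\delta^T\la q_t,\Xi_t\ra\,\dd t-\la p_\delta,a_\delta\ra\hat h_\delta
-\int_\delta^T\la p_s,a_s\ra\varrho_s\,\dd B_s .
$$
According to \eqref{Fp}, the integrand in the martingale representation of $F_p$
vanishes on $[\delta,T]$. By the stochastic Fubini theorem this means that
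$$
\int_s^T\la q_t,k(s,t)\ra\,\dd t=\varrho_s\la p_s,a_s\ra\qquad\dd s\otimes\Mb\mbox{-a.e.}
$$
Since $|k|^2\ge2\varrho_s\la q,k\ra-\varrho_s^2|q|^2$, we get
$$
\int_s^T|k(s,t)|^2\,\dd t\ge\varrho_s^2\left(2\la p_s,a_s\ra-N_s(p)\right).
$$
One countable family of test functions gives the supremum in \eqref{Pi} for all
$s$: take the polynomials with rational coefficients, projected onto
$z_t^\perp$ if $\kappa=0$. So the last term in \eqref{bayes} is at least
$\int_\delta^T\varrho_s^2\,\Pi_s\,\dd s$. It remains to let $J\to0$.

\bigskip

To attain this bound we use a controllability condition. For $n=1$ its second
half follows from the first.

\medskip\noindent
{\bf R3.} {\it For each $\vt\in\bar\Theta$ we have $z_t\ne0$ on $[\delta,T]$, and
no nonzero solution of $\LL p=0$ is orthogonal to $z$ on an interval $[s,T]$,
$s<T$.}

\begin{theorem}
\label{T3}
Under R3 there are bounded trends $\bar S$ whose generated solutions belong to
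$\mathcal A_m$ and satisfy, for all $\vt_0\in\Theta$,
$$
\lim_{\nu\to0}\Limsup_{\eps\to0}\sup_{|\vt-\vt_0|\le\nu}R_\eps(\vt)=R^*(\vt_0).
$$
\end{theorem}
{\bf Proof.} We run \eqref{fit} forward with a feedback that pulls $\bar Y$
towards $\hat Y$. Shortly before $T$ we switch to a model in which the current
value of $\bar Y$ leads exactly to $\Phi(X_T)$.

Fix an integer $j>(T-\delta)^{-1}$ and put $T_j=T-1/j$, $\kappa_j=\kappa+1/j$.
Constants may depend on $j$ unless the contrary is stated.

{\it Step 1. The Riccati equation.} Let
$G_t=\kappa_j^{-1}z_tz_t^\top+m^2\,\mathbf 1_{\{t<T_j\}}\,{\rm Id}$, and let $K$ solve
\begin{equation}
\label{ric}
K'=-\beta K-K\beta^\top+K^2-G,\qquad K_T=0 .
\end{equation}
This is the Riccati equation of the linear regulator with state $p$ and control
$\LL p$, so it has a nonnegative solution on the whole interval.
Differentiation of $\la p,Kp\ra$ gives
\begin{equation}
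\label{sq}
N^j_s(p):=\int_s^T\left(|\LL p|^2+\la p,Gp\ra\right)\dd t=\la p_s,K_sp_s\ra+\int_s^T|\LL p+Kp|^2\,\dd t .
\end{equation}
By R3, $K_s$ is invertible for $s<T$. With $\Lambda=K^{-1}$ we have
$$
\Pi^j_s:=\sup_p\left\{2\la p_s,a_s\ra-N^j_s(p)\right\}=\la a_s,\Lambda_sa_s\ra .
$$
By \eqref{pa}, $\Pi^j_s\le\int_s^T(|a|^2+\kappa_jb^2)\,\dd t$, so these functions
are bounded uniformly in $j$.

We claim that $\Pi^j_s\downarrow\Pi_s$ for $s<T$. Since $N^j_s\uparrow N_s$, the
sequence decreases and its limit is at least $\Pi_s$. The maximizers $p^j$
satisfy $N^j_s(p^j)=\Pi^j_s$. By \eqref{sq} for one fixed index, they are bounded
in $H^1$. If $p$ is a weak limit point, then lower semicontinuity gives
$\lim_j\Pi^j_s\le2\la p_s,a_s\ra-N^i_s(p)$ for every $i$. Letting $i\to\infty$
proves the claim.

{\it Step 2. The final model.} Let $K^\circ$ solve \eqref{ric} with $m=0$. It
coincides with $K$ on $[T_j,T]$. Define
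$$
\Psi'=(\beta^\top-K^\circ)\Psi,\quad\Psi_T={\rm Id},\qquad\phi_t=\kappa_j^{-1}\Psi_t^\top z_t .
$$
These functions are smooth in time and in the parameter. For $\alpha\in\RR^n$,
$|\alpha|\le1$, let $u(t,x,\theta,\alpha)$ solve \eqref{pde} with the trend
\begin{equation}
\label{ext}
S(\theta,t,x)+\sigma(t,x)\la\alpha,\phi_t(\theta)\ra .
\end{equation}
At $\eps=0$, $\alpha=0$, $x=x_t(\theta)$, the matrix $u_\alpha$ solves
$u_\alpha'=-\beta u_\alpha-z\phi^\top$ and vanishes at $T$. By \eqref{ric} it
equals $K^\circ_t\Psi_t$, and by R3 it is invertible for $t\le T_j$.

The inverse function theorem now provides $r_j>0$ with the following property.
If $t\le T_j$, $\theta\in\bar\Theta$, and $\eps$, $|x-x_t(\theta)|$, $|D|$ are at
most $r_j$, then the equation
\begin{equation}
\label{land}
u(t,x,\theta,\alpha)=u(t,x,\theta)+D
\end{equation}
has a solution $\alpha$, continuous in the data, with $|\alpha|\le C|D|\le1$.

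{\it Step 3. The construction.} Put $\bar Y_\delta=\hat Y_\delta$ and
$D_t=\bar Y_t-\hat Y_t$. Let $\tilde z_t,\tilde\Lambda_t$ be $z_t,\Lambda_t$
computed at the parameter $\tilde\vt_t$. Solve the differential equation in
\eqref{fit} forward, with
\begin{equation}
\label{feed}
\begin{aligned}
\bar S_t&=S(\tilde\vt_t,t,X_t)+\sigma(t,X_t)\left[\kappa_j^{-1}\la\tilde z_t,\tilde\Lambda_tD_t\ra+m\chi_t\right],\\
\bar Z_t&=\hat Z_t+\eps m\chi_t\tilde\Lambda_tD_t .
\end{aligned}
\end{equation}
The coefficients are locally Lipschitz in $\bar Y$, so the solution exists up to
$$
\tau=T_j\wedge\inf\left\{t\ge\delta:\ |D_t|\vee|X_t-x_t(\tilde\vt_t)|\ge r_j\right\}.
$$
Find $\alpha$ from \eqref{land} with the data
$(\tau,X_\tau,\tilde\vt_\tau,D_\tau)$, taking $\alpha=0$ if $\tau=\delta$. After
$\tau$, use the trend \eqref{ext} with $\theta=\tilde\vt_\tau$ and put
$$
\bar Y_t=u(t,X_t,\tilde\vt_\tau,\alpha),\qquad
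\bar Z_t=\eps\sigma(t,X_t)u_x(t,X_t,\tilde\vt_\tau,\alpha).
$$
The process $\bar Y$ is continuous at $\tau$, and \eqref{fit} holds exactly,
including the terminal condition. Both $\bar S$ and $\bar Z/\eps$ are bounded,
and $|\bar Y|\le C(1+|X|)$. So this is the solution generated by $\bar S$.

{\it Step 4. The risk before $T_j$.} For $t\le\tau$ write
$\mu=m\chi+\eps\lambda$. The last two terms of the drift in \eqref{err} add up to
$$
\eps^{-2}\mu\bar Z=\lambda\,\eps^{-1}\bar Z+m^2\tilde\Lambda\,\eps^{-1}D+m\chi\,\eps^{-2}\hat Z .
$$
The increments of $\hat Z$ over intervals of length $\ell$ have $L^r$ norms at
most $C\eps\sqrt\ell$. By \eqref{osc}, the time integral of the last term is
therefore $O(\eps^4)$. Further, by \eqref{mle},
$$
\eps^{-1}D=\eta-a\xi+O(\eps),\qquad
\lambda=b\xi+\kappa_j^{-1}\la\tilde z,\tilde\Lambda\,\eps^{-1}D\ra+O(\eps).
$$
Thus, up to $\tau$, \eqref{err} is a linear equation for $\eta$ with bounded
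coefficients and with free terms $O(1)$. The Burkholder and Gronwall
inequalities give $\eta=O(1)$ and $D=O(\eps)$ there. Consequently
$\Pb_\vt(\tau<T_j)$ is smaller than any power of $\eps$. The loss never exceeds
$C\eps^{-2}$, so this event can be neglected.

We can now replace $\beta^\eps,\bar Z/\eps,\tilde z,\tilde\Lambda$ by
$\beta,z,z,\Lambda$, with errors $O(\eps)$. Another application of Gronwall's lemma
gives, up to $O(\eps)$,
\begin{equation}
\label{lim1}
\eta=a\xi+e,\qquad\zeta=c\xi+m\chi\Lambda e,\qquad\lambda=b\xi+\kappa_j^{-1}\la z,\Lambda e\ra,
\end{equation}
where, in view of $a'=-\beta a-bz$,
$$
\dd e_t=-(\beta_t+G_t\Lambda_t)e_t\,\dd t-a_t\,\dd\xi_t,\qquad e_\delta=0 .
$$

The Gaussian process $\xi$ has covariance $\II_{s\vee t}^{-1}$. Hence its
increments are independent, with variance $b_t^2\II_t^{-2}\dd t$, and $\xi_t$ is
independent of the increments on $[\delta,t]$. In particular, $\xi_t$ is
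independent of $e_t$. By \eqref{lim1} and $\kappa\le\kappa_j$, the limit risk on
$[\delta,T_j]$ exceeds the corresponding part of $R^0$ by at most
$$
E_1=\Ex\int_\delta^{T_j}\left(|e|^2+\la\Lambda e,G\Lambda e\ra\right)\dd t .
$$
Put $E_2=\Ex\la e_{T_j},\Lambda_{T_j}e_{T_j}\ra$. By \eqref{ric},
$\Lambda'=\Lambda\beta+\beta^\top\Lambda-{\rm Id}+\Lambda G\Lambda$. It\^o's
formula for $\la e,\Lambda e\ra$, in the filtration of the increments of $\xi$,
gives
\begin{equation}
\label{E12}
E_1+E_2=\int_\delta^{T_j}\Pi^j_s\,\frac{b_s^2}{\II_s^2}\,\dd s .
\end{equation}

{\it Step 5. The risk after $T_j$.} By \eqref{land},
$\alpha=\eps\alpha_0+O(\eps^2)$, where
$\alpha_0=\Psi_{T_j}^{-1}\Lambda_{T_j}e_{T_j}$. Put $p_t=\Psi_t\alpha_0$. By
Taylor's formula, on $[T_j,T]$ we have, up to $O(\eps)$,
$$
\eta=a\xi_{T_j}+Kp,\qquad\zeta=c\xi_{T_j}+\sigma v_x(t,x_t),\qquad
\eps^{-1}\mu=b\xi_{T_j}+\kappa_j^{-1}\la z,p\ra,
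$$
where $v(t,x)=u^0_\alpha(t,x,\vt,0)\,\alpha_0$. In each sum the two terms are
independent. Since $\LL p=-Kp$, identity \eqref{sq} gives
$$
\Ex\int_{T_j}^T\left(|Kp|^2+\kappa_j^{-1}\la z,p\ra^2\right)\dd t=E_2 .
$$
The function $v$ solves
$$
v_t+Sv_x=-f_yv-\kappa_j^{-1}\la z_t,p_t\ra\,\sigma u^0_x,\qquad v(T,x)=0 .
$$
Differentiate this equation in $x$ and apply Gronwall's lemma along $x_t$. We
obtain $|\sigma v_x|\le C_0\int_{T_j}^T\kappa_j^{-1}|\la z,p\ra|\,\dd t$, where
$C_0$ does not depend on $j$. Since $j\kappa_j\ge1$, the Cauchy--Schwarz
inequality gives $\Ex|\sigma v_x|^2\le C_0^2E_2$. So the excess risk on $[T_j,T]$
is at most $(1+C_0^2/j)E_2$.

Together with \eqref{E12}, this shows that for fixed $j$, uniformly on compacts,
$$
R_\eps(\vt)\le R_j(\vt)+o(1),\qquad
R_j=R^0+\Big(1+\frac{C_0^2}{j}\Big)\int_\delta^T\Pi^j_s\,\frac{b_s^2}{\II_s^2}\,\dd s .
$$
We have also shown that $(|\mu|-m)_+=O(\eps)$. The functions $R_j$ are continuous
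in $\vt$ and decrease to $R^*$ by Step 1.

Take compact intervals $\Theta_j\uparrow\Theta$. Let $j=j(\eps)\to\infty$ so
slowly that $\eps\le r_j$ and that on $\Theta_j$
$$
R_\eps\le R_j+\frac1j,\qquad\Ex_\vt\int_\delta^T(|\mu_t|-m)_+^2\,\dd t\le\frac1j .
$$
The resulting family belongs to $\mathcal A_m$. Its local asymptotic risk at
$\vt_0$ is at most $R_i(\vt_0)$ for every $i$, and hence at most $R^*(\vt_0)$.
The opposite inequality is Theorem \ref{T2}.

\bigskip

The trend in Theorem \ref{T3} is tuned to the given $f$ and $\Phi$. The last
theorem concerns consistent trends which, like \eqref{univ}, are meant for all
terminal conditions.

\begin{theorem}
\label{T4}
Fix $f$ and $\vt_0$. Let $\bar S$ be bounded for each $\eps$, and let
$\int_\delta^T\mu_t^2\,\dd t\to0$ in $\Pb_{\vt_0}$-probability. Suppose that for
every horizon $T_1\in(\delta,T]$ and every terminal function as in R1, the error
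$\int_\delta^{T_1}|\zeta_t|^2\,\dd t$ of the generated solution is bounded in
$\Pb_{\vt_0}$-probability. Then for every $\Phi$ as in R1 and every
$t\in(\delta,T]$
$$
\lim_{\nu\to0}\Liminf_{\eps\to0}\sup_{|\vt-\vt_0|\le\nu}\eps^{-2}\,\Ex_\vt|\bar Y_t-Y_t|^2
\ge\frac{|a_t(\vt_0)|^2}{\II_\delta(\vt_0)} .
$$
The trend $\bar S_s=S(\tilde\vt_\delta,s,X_s)$, whose parameter is never updated,
satisfies the assumptions and attains the bound.
\end{theorem}
{\bf Proof.} As in Theorem \ref{T2}, we work under $\Pb_{\vt_0}$, along a sequence
for which the supremum has a finite limit $R$ and $\eta^\eps_t\to\eta_t$ weakly in
$L^2(\Pb)$.

Consider the auxiliary BSDE with horizon $t$ and terminal function
$u^0(t,\cdot,\vt_0)$, and mark its objects by the index $1$. At $\vt_0$ the
functions $u^1$ and $u$ coincide on $[\delta,t]$ when $\eps=0$. Hence
$|Y-Y^1|\le C\eps$ and $|Z-Z^1|\le C\eps^2$. Therefore
$\Gamma=(\bar Z-\bar Z^1)/\eps^2$ is bounded in probability in $L^2[\delta,t]$.

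Multiply \eqref{err} by $\eps$ and apply Gronwall's lemma pathwise, backward in
time. This gives $\sup|\bar Y-Y|=o_P(1)$, and in the same way
$\sup|\bar Y^1-Y^1|=o_P(1)$. Thus $D=(\bar Y-\bar Y^1)/\eps$ satisfies
$$
\dd D_s=-\left[\bar\beta^\eps_sD_s+\eps\bar\gamma^\eps_s\Gamma_s+\mu_s\Gamma_s\right]\dd s+\eps\Gamma_s\,\dd W_s,
$$
where $\bar\beta^\eps,\bar\gamma^\eps$ are bounded and $\bar\beta^\eps\to\beta$ in
measure. The integrals of the three terms containing $\Gamma$ are $o_P(1)$,
uniformly in $s$. At the right endpoint,
$$
D_t=\eta^\eps_t+\eps^{-1}(u-u^0)(t,X_t,\vt_0)=\eta^\eps_t+{\rm const}+o_P(1),
$$
which is bounded in probability. By Gronwall's lemma $\sup|D|$ is bounded in
probability too. It follows that $D_t=MD_\delta+o_P(1)$, where $M$ is the
nonrandom transition matrix of the equation $D'=-\beta D$.

By (M), the limit $\eta_t$ is $\FF_\delta$-measurable. As in \eqref{rh},
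$R\ge\Ex\,L_h|\eta_t-ha_t|^2$ for all $h$. Averaging over
$h\sim\mathcal N(0,J^{-1})$ gives $R\ge|a_t|^2/(\II_\delta+J)$, and we let
$J\to0$.

Finally, the trend $S(\tilde\vt_\delta,s,X_s)$ generates the pair \eqref{plug}
with $\tilde\vt_\delta$ in place of $\tilde\vt_t$. The last assertion therefore
follows from \eqref{mle}.

\section{Discussion}

{\it One equation and two equations.} Let $\kappa=m=0$. If $n=1$ and $z$ does not
vanish, then $\Pi=0$. So the bounds of \cite{KZ}, integrated in time, are attained
by an exact solution of \eqref{fit} with a consistent trend. No oscillation is
used: \eqref{feed} keeps $\bar Z=\hat Z$ and corrects the trend in proportion to
$\bar Y-\hat Y$.

For $n=2$ we have $\Pi_s>0$ exactly when the Jacobian of
$(x,\vt)\mapsto u^0(s,x,\vt)$ is nonzero on the limit path. A correction of the
trend moves $\bar Y$ in the direction $z_s$, while new information requires a
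move in the direction $a_s$.

\bigskip

{\it The amplitude in Theorem \ref{T1}.} For every forward model with
$\II_T(\vt_0)>\II_\delta(\vt_0)$, there are two scalar equations for which no
family in any class $\mathcal A_m$ attains $R^0$ (we take $\kappa=0$). Let $\Phi$
be linear and $f=g(t)\sin(x-x_t(\vt_0))$ with $g(t)\in\RR^2$. Then $\beta=0$ and
$(z/\sigma)'=-S_xz/\sigma-g$ at $\vt_0$, so any smooth $z$ can be obtained. Choose
$z_t=(1,\int_0^tb_v\,\dd v)$. Since $a_s=\int_s^Tb_tz_t\,\dd t$, we get
$$
\det(z_s,a_s)=\frac12\left(\int_s^Tb_t\,\dd t\right)^2 .
$$
This is nonzero almost everywhere on $\{b\ne0\}$, and so $R^*>R^0$ for all $m$.

The additional term decreases like $1/m$. More precisely, if $z$ does not vanish,
then $m\Pi_s\to|a_s^\perp|^2$ for $s<T$, where $a_s^\perp$ is the projection of
$a_s$ onto $z_s^\perp$. For the lower estimate, take as $p_t$ the projection of
$m^{-1}e^{-m(t-s)}a_s$ onto $z_t^\perp$. For the upper estimate, use
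$$
\int_s^T\left(|p'|^2+m^2|p|^2\right)\dd t\ge m\tanh\big(m(T-s)\big)\,|p_s|^2,
$$
and note that replacing $p'$ by $\LL p$ changes the integral by a factor
$1+O(1/m)$.

\bigskip

{\it Linear case.} Let $\dd X_t=\vt\,\dd t+\eps\,\dd W_t$, so that $b_t=1$ and
$\II_t=t$. Write $r=T-t$.

First take $f=\gamma z$, $\Phi(x)=x$ and $\kappa>0$. This is a case of the linear
example of \cite{KZ}. Here $a_t=r$, $z_t=1$ and $c_t=\beta_t=0$. Equation
\eqref{ric} with $\kappa$ in place of $\kappa_j$ gives
$K_t=\kappa^{-1/2}\tanh(r/\sqrt\kappa)$, and
$$
R^*=\int_\delta^T\frac{r^2+\kappa}{t}\,\dd t
+\sqrt\kappa\int_\delta^T\frac{r^2}{t^2}\coth\frac{r}{\sqrt\kappa}\,\dd t .
$$
The kernel $\sqrt\kappa\coth(r/\sqrt\kappa)$ is the one found in \cite{BSV}. Thus,
even for one equation, $\bar S$, $\bar Y$ and $\bar Z$ cannot all be efficient.

Next take $\kappa=m=0$, $f=(0,x)$ and $\Phi=(x,0)$. The components of $Y_t$ are the
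conditional expectations of $X_T$ and of $\int_t^TX_s\,\dd s$. Now $z_t=(1,r)$,
$a_t=(r,r^2/2)$, $c_t=0$ and $\beta_t=0$, and R3 holds. The functions orthogonal
to $z$ have the form $p=g(r)(-r,1)$, and
$$
2\la p_t,a_t\ra-N_t(p)=-r^2g(r)-rg(r)^2-\int_0^r(1+v^2)\,g'(v)^2\,\dd v .
$$
The maximum is attained at a constant $g$ and equals $r^3/4$. Hence
$$
R^*=\int_\delta^T\frac{r^2+r^4/4}{t}\,\dd t+\int_\delta^T\frac{r^3}{4t^2}\,\dd t .
$$

\bigskip

{\it Short learning interval.} In both examples the first integral grows like
$\ln(1/\delta)$ as $\delta\to0$, and the second like $1/\delta$. For small $\delta$
almost all of the minimax risk is therefore due to the requirement that the
equation be satisfied.

The lower bound in Theorem \ref{T4} does not use R2. Suppose that one trend on
$[0,T]$ satisfies the assumptions of that theorem for every $\delta>0$. Letting
$\delta\to0$, we see that the normalized local risk of $\bar Y_t$ is infinite
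whenever $a_t\ne0$. So, without a learning interval, no consistent bounded trend
gives the rates $\eps$ and $\eps^2$ for all terminal conditions and horizons,
unless $a$ always vanishes.

\bigskip

{\it Limitations.} We have treated a scalar parameter, a scalar forward equation
and smooth coefficients. The period $2\eps^{10}$ of $\chi$ was chosen for
convenience, and Theorem \ref{T1} is an existence result rather than a numerical
method. The lower bounds rely on the accuracy required of $\bar Z$, as the example
in the Introduction shows. We have not determined the minimax risk for a system
when the loss contains only the errors of $\bar Y$ and $\bar S$.

\end{document}
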